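# Convergence of Latent Dynamics Training via Adjoint Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia (2026) trains a token policy together with a latent neural ODE and shows that the training reaches a stationary point at rate $1/\sqrt K$. We give a short, self-contained proof of this theorem. One duality identity expresses the entire error of the discretized adjoint gradient, so neither the error of the adjoint state nor a quadrature error has to be estimated. One ascent inequality then handles both parameter blocks. The proof keeps the original problem constants, removes the cross-Lipschitz assumption and the $1/K$ term, and covers backward reconstruction of the latent states. We also correct a misprinted learning rate and state two premises that the original proof uses. Counterexamples show that the theorem fails without any one of these three adjustments.

## 1. Introduction

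In the continuous-time latent language model (CT-LLM) of Jia (2026), a policy with parameters $\theta$ emits tokens, and a neural ODE with parameters $\phi$ moves the latent state between them. Training alternates a policy gradient step in $\theta$ with an adjoint gradient step in $\phi$. The main theorem of that paper, Theorem 4.2, bounds the smallest expected squared gradient among $K$ iterates by $\tilde{\mathcal O}(1/\sqrt K)$, provided the ODE solver takes enough steps.

The difficulty is the bias introduced by the solver. The original proof, which spans Eqs. (12)–(73) of that paper, follows this error through the computation. It bounds the error of the state, then the error of the adjoint state, and then three contributions to the error of the gradient integral. It proves a separate ascent estimate for each block and joins the two with a cross-Lipschitz assumption.

We avoid most of these steps. The exact and computed gradients can both be paired with a single piecewise linear path, and subtracting the two pairings eliminates the computed adjoint. Moreover, each iterate is the end of a $\phi$-step and the start of a $\theta$-step. Both parts of its gradient are therefore controlled without any comparison across blocks.

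This paper contributes the following:

- **An identity for the bias:** Lemma A.1 writes the gradient error in terms of one explicit residual. It follows from two telescoping sums.

- **A shorter proof of a stronger bound:** Theorem 4.2 has no cross-Lipschitz constant and no $1/K$ term. The same argument gives a bound for every number of solver steps.

- **A precise statement:** Read literally, the original theorem is false. Section 4.3 identifies one misprint and two unlisted premises of its proof, and Appendix B gives a counterexample for each.

## 2. Related Work

**Stochastic gradient methods with bias and blocks.** The telescoping argument for nonconvex stochastic gradient methods is standard (Ghadimi & Lan, 2013). Ajalloeian & Stich (2020) give a concise version for biased gradients. Our Lemma A.3 is a case of their Lemma 2, and we include its proof. Xu & Yin (2015) study cyclic block updates when the partial gradients are Lipschitz in all variables. It is known from convex alternating minimization that two blocks can be analyzed with blockwise smoothness constants alone (Beck, 2015). We use an elementary stochastic counterpart of that observation.

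**Discretization error of adjoint gradients.** The adjoint method for neural ODEs is due to Chen et al. (2018). Sander et al. (2022) bound the state, reconstruction and gradient errors for residual networks. Our reconstruction estimate follows theirs, and our forward estimate is the classical one for Euler's method (Hairer et al., 1993). Yan et al. (2026), like Jia (2026), give separate error bounds for states, adjoints and parameter gradients.

Representing an error as a residual weighted by an adjoint is the principle of a posteriori error analysis (Estep, 1995; Becker & Rannacher, 2001; Cao & Petzold, 2004). Hintermüller et al. (2026) apply it to the training objective of a neural ODE. We apply it to the sensitivity equation, together with the discrete duality between forward and reverse differentiation (Griewank & Walther, 2008). These tools are classical; our contribution is to use them to remove the adjoint error analysis from this theorem. We know of no proof of the theorem other than the original.

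## 3. Formulation and Preliminaries

**Latent dynamics.** At each time $t\in\{0,\dots,T-1\}$, the policy draws a token $a_t\sim\pi_\theta(\cdot\mid X(t))$. The state $X(s)\in\mathbb R^d$ then follows

$$
X'(s)=b_\phi(s,X(s),a_t),\qquad s\in(t,t+1). \tag{1}
$$

A random prompt of $T_0\ge0$ tokens drives the same equation on $[-T_0,0]$, where $T_0+T\le T'$ for a fixed $T'$. Taking $T_0=0$ covers a directly supplied initial state. Vectors carry the Euclidean norm and matrices the operator norm.

**Performance metric.** For a reward $r$ and a discount factor $\gamma$, the objective is

$$
J(\theta,\phi)=\mathbb E\Big[\sum_{t=0}^{T-1}\gamma^t r(X(t),a_t)\Big].
$$

**Euler discretization.** The last reward arrives at time $H=T-1$. With $N$ solver steps per token, put

$$
h=1/N,\qquad m=HN,\qquad s_n=nh,\qquad I_n=(s_{n-1},s_n).
$$

Write $b_n(s,X)$ for $b_\phi(s,X,a)$, where $a$ is the token active on $I_n$. The forward solver starts from $X(-T_0)$ and computes

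$$
Y_n=Y_{n-1}+h\,b_n(s_{n-1},Y_{n-1}). \tag{2}
$$

## 4. Joint Training of Policy and Latent Dynamics

### 4.1. Gradient Formulation

**Exact adjoint gradient.** Fix a prompt and a token sequence. On $I_n$, let $A(s)=\partial_Xb_n(s,X(s))$ and $F(s)=\partial_\phi b_n(s,X(s))$. Let $c_n=\gamma^t\nabla_Xr(X(t),a_t)$ if $s_n$ is an integer $t$, and let $c_n=0$ otherwise. The adjoint state solves

$$
\lambda'=-A^\top\lambda\ \text{ on each } I_n,\qquad \lambda(s_n^-)=\lambda(s_n^+)+c_n,\qquad \lambda(H^+)=0. \tag{3}
$$

The exact adjoint gradient is $G=\int_0^H F^\top\lambda\,\mathrm ds$.

**Computed adjoint gradient.** The backward pass uses states $\hat X_n$. These may be stored, so that $\hat X_n=Y_n$, as in the original analysis. They may also be reconstructed, as in the original Algorithm 2:

$$
\hat X_m=Y_m,\qquad \hat X_{n-1}=\hat X_n-h\,b_n(s_n,\hat X_n). \tag{4}
$$

We allow both. Let $\hat A_n=\partial_Xb_n(s_n,\hat X_n)$ and $\hat F_n=\partial_\phi b_n(s_n,\hat X_n)$. Let $\hat c_n$ be the reward gradient inserted by the solver, which is zero at noninteger times. Starting from $\hat\lambda_m=0$, the solver computes

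$$
\hat\lambda_{n-1}=(I+h\hat A_n)^\top(\hat\lambda_n+\hat c_n),\qquad
\hat G=h\sum_{n=1}^m\hat F_n^\top(\hat\lambda_n+\hat c_n). \tag{5}
$$

### 4.2. Optimization Algorithm

**Training procedure.** From a fixed initial point $(\theta_0,\phi_0)$, iteration $k$ performs

$$
\theta_{k+1}=\theta_k+\eta_\theta u_k,\qquad \phi_{k+1}=\phi_k+\eta_\phi v_k .
$$

Here $u_k$ is the REINFORCE estimator $\hat\nabla_\theta J$ (Williams, 1992) at $(\theta_k,\phi_k)$, and $v_k$ is $\hat G$ at $(\theta_{k+1},\phi_k)$. Each uses a fresh sample.

**Convergence analysis.** We use the hypotheses of the original proof, except that $\nabla_\phi J$ need not be Lipschitz in $\theta$.

**Assumption 4.1.** The following hold uniformly in the parameters, states and tokens, on each closed token interval.

- **Boundedness:** $\|b_\phi\|\le B$ and $\|\partial_\phi b_\phi\|\le B_{\partial\phi}$. At token times, the derivative of the return with respect to the state satisfies $\|\lambda(t^-)\|\le B_{\partial X}$. Also, $\Delta:=\sup J-J(\theta_0,\phi_0)<\infty$.

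- **Lipschitzness:** The maps $b_\phi$, $\partial_\phi b_\phi$, $\partial_Xb_\phi$ have respective Lipschitz constants $M_t,L_t,L_t'$ in $s$, and $L_b,L_{\partial\phi},L_{\partial X}$ in $X$.

- **Smoothness:** $\nabla_\theta J$ is $L_\theta$-Lipschitz in $\theta$, and $\nabla_\phi J$ is $L_\phi$-Lipschitz in $\phi$.

- **Sampling:** The estimators $\hat\nabla_\theta J$ and $G$ have means $\nabla_\theta J$ and $\nabla_\phi J$, and variances at most $\sigma^2$ and $(\sigma')^2$.

- **Reward gradients:** $\|\hat c_n-c_n\|\le L_r\|\hat X_n-X(s_n)\|$. The original analysis is the case $L_r=0$.

Along a path of speed at most $B$, the maps $b_\phi$, $\partial_\phi b_\phi$, $\partial_Xb_\phi$ are Lipschitz in time with constants

$$
\ell_b=M_t+BL_b,\qquad \ell_F=L_t+BL_{\partial\phi},\qquad \ell_A=L_t'+BL_{\partial X}.
$$

Put $\Lambda=B_{\partial X}e^{L_b}$, $\Gamma=\int_0^{T'}e^{L_bs}\,\mathrm ds$ and $C_X=\ell_b\Gamma/2$. In this notation, the constant of Jia (2026, Eq. (49)) is

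$$
\tilde C=\Lambda\Big[L_bB_{\partial\phi}+\tfrac12\ell_F+L_{\partial\phi}C_X+\tfrac12B_{\partial\phi}\Gamma\big(\ell_A+2L_{\partial X}C_X+L_bB_{\partial X}\big)\Big]. \tag{6}
$$

Finally, define

$$
\zeta=\frac{T(\tilde C+L_rB_{\partial\phi}\Gamma C_X)}{N},\qquad
\kappa=\Delta+L_\theta\alpha_\theta^2\sigma^2+\tfrac32L_\phi\alpha_\phi^2\big((\sigma')^2+\zeta^2\big).
$$

**Theorem 4.2** (**Convergence to a Stationary Point**). *Suppose Assumption 4.1 holds. Let the positive learning rates $\eta_\theta=\alpha_\theta/\sqrt K$ and $\eta_\phi=\alpha_\phi/\sqrt K$ satisfy $L_\theta\eta_\theta\le1$ and $L_\phi\eta_\phi\le1$, and put $\alpha=\min\{\alpha_\theta,\alpha_\phi\}$. If $N$ is large enough that, almost surely,*

$$
2\zeta\le\|\nabla_\phi J(\theta_{k+1},\phi_k)\|\qquad(0\le k<K), \tag{7}
$$

*then*

$$
\min_{0\le k<K}\mathbb E\|\nabla J(\theta_k,\phi_k)\|^2\le\frac{50\,\kappa}{\alpha\sqrt K}. \tag{8}
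$$

*For every $N$, whether or not Eq. (7) holds,*

$$
\min_{0\le k<K}\mathbb E\|\nabla J(\theta_k,\phi_k)\|^2\le\frac{30\,\kappa}{\alpha\sqrt K}+\frac{12\,\alpha_\phi}{\alpha}\,\zeta^2. \tag{9}
$$

*Proof.* See Appendix A.1, where we show by duality that $\|\hat G-G\|\le\frac32\zeta$ and then sum one ascent inequality over the $2K$ updates. □

Since $\zeta=\mathcal O(1/N)$, Eq. (9) shows that $N\ge K^{1/4}$ solver steps per token suffice for the rate $1/\sqrt K$. Unlike Eq. (7), this choice can be made before training. We have not optimized the numerical factors.

### 4.3. Relation to the Original Statement

**Recovering the theorem.** Take $L_r=0$. Then $\zeta=T\tilde Ch$, and $\kappa$ is exactly the constant of Jia (2026, Eq. (73)). The original conclusion is the bound

$$
\tilde{\mathcal O}\Big(\frac{\kappa}{C'\sqrt K}+\frac{L_J^2\alpha_\theta^2\sigma^2}{K}\Big),\qquad
C'=\min\Big\{\frac12\Big(\alpha_\phi-\frac{L_\phi\alpha_\phi}{2\sqrt K}\Big),\ \alpha_\theta-\frac{L_\theta\alpha_\theta}{\sqrt K}\Big\}>0,
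$$

where $L_J$ is the cross-Lipschitz constant. Since $C'\le\alpha$, this follows from Eq. (8). The original proof requires $L_\theta\eta_\theta<1$ and $L_\phi\eta_\phi<2/3$, which imply our step size conditions.

**The condition on $N$.** The printed condition, which the original proof applies at the points $(\theta_{k+1},\phi_k)$, is

$$
N\ge\frac{2\eta_\theta T\tilde C}{(\eta_\phi-\frac32L_\phi\eta_\phi^2)\,\|\nabla_\phi J\|}. \tag{10}
$$

As printed, it implies Eq. (7) whenever $\alpha_\phi\le\alpha_\theta$. This includes the equal learning rates of the original experiments. The factor $\eta_\theta$ is a misprint for $\eta_\phi$, introduced between Eqs. (56) and (57) of that paper. Once corrected, Eq. (10) implies Eq. (7) for every ratio of learning rates. Without the correction, the theorem is false (Example B.1).

**Two premises of the original proof.** First, Jia (2026, Section 4.1) asserts that both estimators are unbiased, and the proof relies on this. We list it as an assumption because it is not automatic. For instance, $G$ omits the effect of $\phi$ on the token probabilities, and training can then stall (Example B.2). Neither proof verifies this premise for a particular implementation.

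Second, the original recursion for the adjoint error has no term for the reward gradients, which amounts to $\hat c_n=c_n$. Our constant $L_r$ covers this case. It also covers evaluating an $L_r$-Lipschitz reward gradient at $\hat X_n$. Some such control is necessary (Example B.3).

## 5. Conclusion

We proved the convergence theorem for CT-LLM from a duality identity, a bound on its residual, and an ascent inequality. The identity removes the need to compare the two adjoint states, and the order of the updates removes the need for a cross-Lipschitz assumption. The resulting bound implies the original one under the premises of the original proof.

# A. Proofs

## A.1. Proof of Theorem 4.2

For a fixed prompt and token sequence, define the matrices

$$
S_0=0,\qquad S_n=(I+h\hat A_n)S_{n-1}+h\hat F_n. \tag{11}
$$

Let $S(s)$ be the piecewise linear path with $S(s_n)=S_n$. It approximates the sensitivity of the state to $\phi$ and is used only in the proof.

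**Lemma A.1 (Duality Identity).** *With the residual $R=S'-AS-F$,*

$$
\hat G-G=\int_0^HR^\top\lambda\,\mathrm ds+\sum_{n=1}^mS_n^\top(\hat c_n-c_n). \tag{12}
$$

*Proof.* Eqs. (5) and (11) give

$$
h\hat F_n^\top(\hat\lambda_n+\hat c_n)=S_n^\top(\hat\lambda_n+\hat c_n)-S_{n-1}^\top\hat\lambda_{n-1}.
$$

Eq. (3) gives $(S^\top\lambda)'=(S'-AS)^\top\lambda$ on $I_n$, so

$$
\int_{I_n}(R+F)^\top\lambda\,\mathrm ds=S_n^\top\big(\lambda(s_n^+)+c_n\big)-S_{n-1}^\top\lambda(s_{n-1}^+).
$$

Sum both equations over $n$. Since $S_0=0$ and $\hat\lambda_m=\lambda(H^+)=0$, they telescope to

$$
\hat G=\sum_nS_n^\top\hat c_n,\qquad \int_0^HR^\top\lambda\,\mathrm ds+G=\sum_nS_n^\top c_n.
$$

Subtracting proves the identity. □

**Lemma A.2 (Bias of the Adjoint Gradient).** *Under Assumption 4.1, every prompt and token sequence satisfies $\|\hat G-G\|\le\frac32\zeta$.*

*Proof.* If $H=0$, both gradients vanish, so let $H\ge1$.

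**Step 1: Bounding $S_n$ and the state error.** Suppose $z_0=0$ and $z_j\le(1+hL_b)z_{j-1}+h\beta$ with $\beta\ge0$. Since $e^{L_bs}$ is nondecreasing, for $jh\le T'$ we have

$$
z_j\le\beta h\sum_{i<j}e^{L_bih}\le\beta\int_0^{jh}e^{L_bs}\,\mathrm ds\le\beta\,\Gamma\,\frac{jh}{T'}. \tag{13}
$$

This applies to three sequences.

- For $\|S_n\|$, Eq. (11) gives $\beta=B_{\partial\phi}$.
- For $\|Y_n-X(s_n)\|$, counted from time $-T_0$, we have $\beta=\ell_bh/2$. Indeed, $X'$ is $\ell_b$-Lipschitz on each $I_n$, so $X$ satisfies Eq. (2) up to an error of $\ell_bh^2/2$.
- For $\|\hat X_n-Y_n\|$, counted backward from time $H$, we have $\beta=\ell_bh$. Indeed, $\|Y_n-Y_{n-1}\|\le Bh$, so $Y$ satisfies Eq. (4) up to an error of $\ell_bh^2$. For stored states this sequence is zero.

Thus $e_n:=\|\hat X_n-X(s_n)\|$ is at most $C_Xh\,[(T_0+s_n)+2(H-s_n)]/T'$. As $T_0+H\le T'$, we obtain

$$
\|S_n\|\le B_{\partial\phi}\Gamma\,\frac nm,\qquad e_n\le C_Xh\Big(2-\frac nm\Big). \tag{14}
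$$

**Step 2: Bounding the residual.** On $I_n$ we have $S'=\hat A_nS_{n-1}+\hat F_n$, and hence

$$
R=(\hat F_n-F)+(\hat A_n-A)S_{n-1}-(s-s_{n-1})AS'.
$$

The three terms are controlled by

$$
\begin{aligned}
\|\hat F_n-F(s)\|&\le\ell_F(s_n-s)+L_{\partial\phi}e_n,\\
\|\hat A_n-A(s)\|&\le\ell_A(s_n-s)+L_{\partial X}e_n,\\
\|AS'\|&\le2\ell_A\|S_{n-1}\|+L_bB_{\partial\phi}.
\end{aligned}
$$

The last line uses the inequality $\|\partial_Xb_\phi\|^2\le2BL_{\partial X}\le2\ell_A$ of Landau (1913). To prove it, expand $b_\phi$ at $X\pm\tau y$ for a unit vector $y$. This gives $2\tau\|(\partial_Xb_\phi)y\|\le2B+L_{\partial X}\tau^2$, and we optimize over $\tau>0$.

Both $s_n-s$ and $s-s_{n-1}$ have mean $h/2$ on $I_n$, so

$$
\frac1h\int_{I_n}\|R\|\,\mathrm ds\le\frac h2(L_bB_{\partial\phi}+\ell_F)+L_{\partial\phi}e_n+\Big(\frac32\ell_Ah+L_{\partial X}e_n\Big)\|S_{n-1}\|. \tag{15}
$$

**Step 3: Applying the identity.** On each token interval, $\|\lambda'\|\le L_b\|\lambda\|$, so Grönwall's inequality gives $\|\lambda\|\le\Lambda$. By Eq. (14), $e_n\le2C_Xh$, and the averages of $e_n$ and $\|S_{n-1}\|$ over $1\le n\le m$ are at most $\frac32C_Xh$ and $\frac12B_{\partial\phi}\Gamma$. Averaging Eq. (15) therefore bounds the norm of the integral in Eq. (12) by

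$$
Hh\Lambda\Big[\tfrac12(L_bB_{\partial\phi}+\ell_F)+\tfrac32L_{\partial\phi}C_X+\tfrac12B_{\partial\phi}\Gamma\big(\tfrac32\ell_A+2L_{\partial X}C_X\big)\Big]\le\tfrac32T\tilde Ch,
$$

where we compared with Eq. (6) term by term. The sum in Eq. (12) has norm at most

$$
\sum_{t=1}^HB_{\partial\phi}\Gamma\,\frac tH\cdot2L_rC_Xh=TL_rB_{\partial\phi}\Gamma C_Xh.
$$

The two bounds add up to at most $\frac32\zeta$. □

**Lemma A.3 (Biased Ascent Step; Ajalloeian & Stich, 2020).** *Let $f$ have an $L$-Lipschitz gradient, let $g=\nabla f(x)$, and let $\eta>0$ satisfy $L\eta\le1$. If a random vector $v$ satisfies $\|\mathbb Ev-g\|\le\delta$ and $\mathbb E\|v-g\|^2\le w^2$, then*

$$
\eta\|g\|^2\le2\,\mathbb E[f(x+\eta v)-f(x)]+\eta\delta^2+L\eta^2w^2.
$$

*Proof.* Let $\bar v=\mathbb Ev$. Then $\mathbb E\|v\|^2\le\|\bar v\|^2+w^2$, and smoothness gives

$$
\begin{aligned}
2\,\mathbb E[f(x+\eta v)-f(x)]&\ge2\eta\langle g,\bar v\rangle-\eta\|\bar v\|^2-L\eta^2w^2\\
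&=\eta\|g\|^2-\eta\|\bar v-g\|^2-L\eta^2w^2. \qquad\square
\end{aligned}
$$

*Proof of Theorem 4.2.* Put $\delta=\frac32\zeta$, $w=\sigma'+\delta$ and $q_k=\nabla_\phi J(\theta_{k+1},\phi_k)$. Define

$$
P=\eta_\theta\sum_{k<K}\mathbb E\|\nabla_\theta J(\theta_k,\phi_k)\|^2,\qquad
Q=\eta_\phi\sum_{k<K}\mathbb E\|q_k\|^2,
$$

$$
W=2\Delta+L_\theta\alpha_\theta^2\sigma^2+L_\phi\alpha_\phi^2w^2.
$$

Since $w^2\le2(\sigma')^2+\frac92\zeta^2$, we have $W\le3\kappa$.

Apply Lemma A.3 to each update, conditionally on everything before it. For a $\theta$-update, its hypotheses hold with the pair $(0,\sigma)$. For a $\phi$-update, they hold with $(\delta,w)$, by Lemma A.2 and the triangle inequality in $L^2$. Because $J$ is bounded above, these inequalities show inductively that all expectations involved are finite. The $2K$ increments of $J$ telescope to at most $\Delta$, so

$$
P+Q\le W+K\eta_\phi\delta^2. \tag{16}
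$$

The point at which $q_k$ is evaluated differs from the next iterate only in $\phi$. Hence

$$
\|\nabla_\phi J(\theta_{k+1},\phi_{k+1})\|\le\|q_k\|+L_\phi\eta_\phi\|v_k\|\le2\|q_k\|+L_\phi\eta_\phi\|v_k-q_k\|.
$$

Using $(2x+y)^2\le5x^2+5y^2$ and $L_\phi\eta_\phi\le1$, we get

$$
\eta_\phi\sum_{k=1}^{K}\mathbb E\|\nabla_\phi J(\theta_k,\phi_k)\|^2\le5Q+5L_\phi\alpha_\phi^2w^2.
$$

For $k=0$, Lemma A.3 with $v=g$ gives $\eta_\phi\|\nabla_\phi J(\theta_0,\phi_0)\|^2\le2\Delta$. Adding $P$ to these two bounds, and using $\eta_\theta,\eta_\phi\ge\alpha/\sqrt K$, yields

$$
\frac1K\sum_{k<K}\mathbb E\|\nabla J(\theta_k,\phi_k)\|^2\le\frac{5(P+Q+W)}{\alpha\sqrt K}. \tag{17}
$$

Substituting Eq. (16) and $W\le3\kappa$ proves Eq. (9).

If Eq. (7) holds, then $\delta\le\frac34\|q_k\|$ for all $k$, so $K\eta_\phi\delta^2\le\frac9{16}Q$. Eq. (16) now gives $P+Q\le\frac{16}7W$. The numerator in Eq. (17) is then at most $\frac{115}7W\le50\kappa$, which proves Eq. (8). □

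# B. Counterexamples to the Literal Statement

These examples justify Section 4.3 and are not used in the proof. In each, $d=1$, $T=2$, $T_0=0$, $\gamma=1$, $X(0)=0$ and $\phi_0=0$. The policy does not depend on $\theta$, so $u_k=0$.

Each example satisfies the original Assumption 4.1, and satisfies Eq. (10) along the run for a fixed $N$ and all large $K$. Yet $\hat G=0$ and $\nabla_\phi J\ne0$ at $\phi=0$. The iterates therefore stay at a nonstationary point, while the claimed bound tends to zero.

**Example B.1 (The Misprinted Learning Rate).** Take a single token, $r(X)=X$, $b_\phi=(1-s)\sin\phi$ and $N=1$. Then $J=\frac12\sin\phi$, $G=\nabla_\phi J$ and $L_r=0$. However, $\hat F_1=0$, so $\hat G=0$. Eq. (10) holds for all large $K$ whenever $\alpha_\theta<\alpha_\phi/(4T\tilde C)$.

**Example B.2 (Unbiasedness).** Take tokens $a\in\{0,1\}$, $r(X,a)=a$, $b_\phi=\sin\phi$ and $\pi(1\mid X)=(1+e^{-X})^{-1}$. All reward gradients vanish, so $G=\hat G=0$. However, $J=\frac12+(1+e^{-\sin\phi})^{-1}$ has derivative $\frac14$ at zero. The original variance hypothesis $\mathbb E\|G-\nabla_\phi J\|^2\le(\sigma')^2$ holds with $\sigma'=\frac14$. Eq. (10) holds with $\alpha_\theta=\alpha_\phi$ and a large fixed $N$.

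**Example B.3 (Reward Gradients).** Take a single token, $b_\phi=1-2s+\sin\phi$ and $r(X)=\frac{2h}\pi\sin\frac{\pi X}{2h}$, and let the solver evaluate $r'$ at its own state. Then $X(1)=\sin\phi$ and $\hat X_N=h+\sin\phi$. At $\phi=0$ we have $G=\nabla_\phi J=1$, while $\hat c_N=r'(h)=0$ gives $\hat G=0$. Since $|r'|\le1$, the constant $\tilde C$ can be chosen independently of $N$. Eq. (10) therefore holds with $\alpha_\theta=\alpha_\phi$ and a large fixed $N$.
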